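# Model Selection for Proximal Inference: A Doubly Robust Oracle Inequality and the Minimax Price of Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal inference identifies causal effects under unmeasured confounding through two bridge functions. These solve ill-posed equations, so a small validation loss does not certify a good fit. We study how to choose among finitely many candidate bridges, fitted on independent data, when the goal is the average effect of a binary treatment. We assume bounded outcomes, bridges and candidates, but no smoothness, source condition or bound on ill-posedness.

We give a selection rule that retains rate double robustness. Up to a constant, its error is at most the product of the $L^2$ errors of the two best candidates, plus their products with the errors of auxiliary first-stage regressions, plus $\sqrt{\log M/n}$ for lists of length $M$. The rule needs to know none of these errors.

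We then determine, up to constants, the minimax risk for worst-case lists as a function of the candidates' $L^2$ errors, their projected errors and the first-stage errors. The same rule attains it once one parameter is set from these levels, and no procedure can fully adapt to that parameter. If nothing is assumed about the first stage, every procedure has first-order error in the worst case. Minimizing the exact maximum moment restriction risks can give first-order bias even when the first stage is accurate.

## 1 Introduction

When all confounders are measured, the average causal effect (ACE) can be estimated by a standard recipe. One fits many outcome and treatment models, picks one of each by cross-validation, and combines them in a doubly robust formula. Cross-validation nearly finds the best model in each list [1], and the bias of the formula is the product of the two errors. Errors of order $n^{-1/4}$ therefore give a root-$n$ estimate.

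*Proximal inference* allows some confounders to be unmeasured, provided that proxies for them are available [2]. The two regressions become *bridge functions*, and a doubly robust formula still exists [3, 4, 5]. The cross-validation step does not carry over. A validation sample sees a candidate bridge only through the conditional expectation of its residual, which may be tiny for a very poor candidate.

This matters most for flexible learners. Kompa et al. [6] fit the outcome bridge by Neural Maximum Moment Restriction (NMMR). They choose the architecture, learning rate and penalty by the smallest held-out kernel loss, and they leave a doubly robust version to future work. Ghassami, Robins and Rotnitzky [7] analyze tuning by an estimated projected error and find a possible loss of rate. It is natural to ask whether that loss belongs to the tuning rule or to the problem.

This paper answers the question for arbitrary finite lists of bounded candidates.

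- We introduce *Doubly Robust Moment Selection* (DRMS) and prove an oracle inequality for the ACE. It restores the product of the best $L^2$ errors, up to products involving first-stage regression errors (Theorem 1 and Corollary 2).
- DRMS is asymptotically normal if these products are $o(n^{-1/2})$ and all candidates are consistent. For lists of bounded length, the poor candidates may converge arbitrarily slowly (Corollary 2).
- We find the minimax risk of the selection problem for worst-case lists. The lower bound covers all estimators, including those that ignore the lists (Theorem 3).
- We prove that no estimator adapts to the ratio between $L^2$ error and projected error (Theorem 4).
- We show that selection by the exact kernel risks, or by the exact projected errors, can lose double robustness (Proposition 5).

## 2 Background: Proximal Inference

We observe $n$ independent copies of $(A,W,X,Y,Z)$. Here $A\in\{0,1\}$ is the treatment, $Y$ the outcome, $X$ the measured covariates, and $W,Z$ are proxies for an unmeasured confounder $U$. The target is $\psi=\mathbb E[Y^1-Y^0]$. We write $\mathbb P_n$ for the sample mean, and $\|\cdot\|$ and $\|\cdot\|_n$ for the population and empirical $L^2$ norms. For functions $f(A,W,X)$ and $g(A,X,Z)$, let
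$$
Tf=\mathbb E[f\mid A,X,Z],\qquad T^*g=\mathbb E[g\mid A,W,X],\qquad m(f)=f(1,W,X)-f(0,W,X).
$$

**Assumption 1.** $Y=Y^A$ and $0<\Pr(A=1\mid U,X)<1$. Moreover $Y^a\perp A\mid U,X$, $\;Y\perp Z\mid A,U,X$, and $W\perp(A,Z)\mid U,X$.

**Assumption 2.** For each $a$ and each square-integrable $e$, any one of
$$
\mathbb E[e(U,X)\mid A=a,X,Z]=0,\quad \mathbb E[e(W,X)\mid A=a,X,Z]=0,\quad \mathbb E[e(Z,X)\mid A=a,W,X]=0
$$
implies $e=0$ almost surely.

**Assumption 3.** $|Y|\le B$, and there are functions $h^*(A,W,X)$ and $q^*(A,X,Z)$, bounded by $B$, such that
$$
Th^*=\mathbb E[Y\mid A,X,Z],\qquad T^*q^*=\frac{2A-1}{\pi(A\mid W,X)},
$$
where $\pi(a\mid W,X)=\Pr(A=a\mid W,X)$.

Under these assumptions $\psi=\mathbb E\,m(h^*)$ [2, Theorem 1]. Assumption 3 gives $\pi\ge1/B$, and hence
$$
\mathbb E[q^*f]=\mathbb E\,m(f),\qquad \mathbb E\,m(f)^2\le2B\|f\|^2. \tag{1}
$$
By (1), the doubly robust score $\phi(h,q)=m(h)+q\,(Y-h)$ satisfies
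$$
\mathbb E\,\phi(h,q)-\psi=-\mathbb E[(h-h^*)(q-q^*)]. \tag{2}
$$
We write $\phi^*=\phi(h^*,q^*)$.

**Libraries.** A *library* consists of four nonempty lists, each of length at most $M$, where $M\ge3$:

- candidate outcome bridges $h_i$ and candidate treatment bridges $q_j$, all bounded by $B$;
- test functions $g(A,X,Z)\in\mathcal G$ and $f(A,W,X)\in\mathcal F$, all bounded by $2B$.

The library is built from independent data, on which we condition. The $L^2$ errors and *projected errors* of the candidates are
$$
\epsilon_i=\|h_i-h^*\|,\quad \delta_i=\|T(h_i-h^*)\|,\qquad \epsilon'_j=\|q_j-q^*\|,\quad \delta'_j=\|T^*(q_j-q^*)\|.
$$
Thus $\delta_i\le\epsilon_i$ and $\delta'_j\le\epsilon'_j$. By (2), an oracle who knows a good pair $(i,j)$ has bias at most
$$
\min\{\epsilon_i\delta'_j,\ \epsilon'_j\delta_i\}. \tag{3}
$$

**First-stage errors.** The intended test functions are fitted regressions of $h_i-h_k$ on $(A,X,Z)$ and of $q_j-q_l$ on $(A,W,X)$. These are ordinary supervised learning problems. Let $\kappa_{\mathcal G}$ be the smallest $\kappa\ge0$ such that, for all $i,k$,
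$$
\min_{g\in\mathcal G,\ |c|\le1}\|T(h_i-h_k)-cg\|\le\tfrac34\|T(h_i-h_k)\|+\kappa. \tag{4}
$$
Define $\kappa_{\mathcal F}$ in the same way from $\mathcal F$ and $T^*(q_j-q_l)$.

Only the best fit for each difference matters, so several learners can be included. The quantity $\kappa_{\mathcal G}$ is at most the largest error of these best fits. It is zero as soon as each of them explains half of $\|T(h_i-h_k)\|^2$.

## 3 Related Work

The doubly robust proximal score is due to Cui et al. [3]; see also [4, 5]. The bound (3) is standard [8]. Bennett et al. [9] use it to obtain root-$n$ inference when either of the two inverse problems is sufficiently well posed. Their results concern specific regularized learners under source conditions.

The closest work on tuning is [7]. It proves a validation inequality for the projected error, using an estimate of $T$. It then passes to the $L^2$ error of Tikhonov-type candidates through a source condition, at a cost in rate. Li et al. [10] validate a two-stage loss built on an estimated conditional density. Chen, Christensen and Kankanala [11] choose a sieve dimension by Lepski's method, which uses the ordering and known variance of the candidates. To our knowledge, neither a product-rate oracle inequality for arbitrary candidate bridges nor a lower bound for this selection problem was previously available.

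Our construction borrows three ideas. Comparing the rows and columns of a matrix of doubly robust estimates is the idea of Cui and Tchetgen Tchetgen [12], whose oracle inequality concerns a pseudo-risk. Testing candidates against functions built from their differences goes back to minimum distance selection [13]. The positive parts in our criterion follow Goldenshluger and Lepski [14].

The minimax formulation, in which only the accuracy of given fits is assumed, follows the structure-agnostic approach of [15, 16]. That work treats one given fit per nuisance function. Hiding dependence in rapidly oscillating functions is a device of Robins and Ritov [17]. Obstacles to uniform proximal inference, in models without a library, are established in [18, 19].

## 4 Our Method: Doubly Robust Moment Selection (DRMS)

Fix $\alpha\in(0,1)$ and put $\eta=\sqrt{\log(M/\alpha)/n}$. Form the matrix of estimates $\hat\psi_{ij}=\mathbb P_n\phi(h_i,q_j)$ and the maximum moment violations
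$$
\hat d_i=\max_{g\in\mathcal G}\frac{|\mathbb P_n[g\,(Y-h_i)]|}{\|g\|_n+\eta},\qquad
\hat d'_j=\max_{f\in\mathcal F}\frac{|\mathbb P_n[m(f)-q_jf]|}{\|f\|_n+\eta}.
$$

These violations reflect only projected errors. Information about $L^2$ errors comes from the matrix. By (2), the means of $\hat\psi_{ij}$ and $\hat\psi_{il}$ differ by at most $\epsilon_i\|T^*(q_j-q_l)\|$. So the slope of row $i$, measured against the violations of the treatment candidates, is evidence about $\epsilon_i$.

For trial slopes $u,v\ge0$, define the unexplained variation
$$
\operatorname{row}_{ij}(u)=\max_l\big(|\hat\psi_{ij}-\hat\psi_{il}|-u\,\hat d'_l\big)_+,\qquad
\operatorname{col}_{ij}(v)=\max_k\big(|\hat\psi_{ij}-\hat\psi_{kj}|-v\,\hat d_k\big)_+ .
$$
Given $\tau\ge1$, the score of a pair is
$$
S_{ij}=\min_{u\ge\tau\hat d_i,\ v\ge\tau\hat d'_j}\Big\{\frac{uv}{\tau}+\operatorname{row}_{ij}(u)+\operatorname{col}_{ij}(v)\Big\}. \tag{5}
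$$
DRMS selects a pair with the smallest score and reports its estimate, which we denote by $\hat\psi_\tau$.

The default is $\tau=1$. A larger $\tau$ expresses a belief that the $L^2$ errors of the good candidates are about $\tau$ times their projected errors. It is a local version of the ill-posedness ratio discussed in [6].

The objective in (5) is nonnegative and piecewise linear in each variable. Its minimum is attained with each variable at its lower endpoint or at a breakpoint of the corresponding function. DRMS therefore runs in time polynomial in $M$ and $n$.

**Table 1: Selection rules related to DRMS.**

| Method | Criterion | Quantity controlled |
|---|---|---|
| NMMR tuning [6] | Held-out kernel loss | Not analyzed |
| Debiased validation [7] | Estimated projected error | Projected error; $L^2$ error under a source condition |
| Selective learning [12] | Row and column variation | A pseudo-risk |
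| **DRMS** | Equation (5) | Error of the ACE |

## 5 Optimality of DRMS

Throughout, $C$ and the constants in $\asymp$ depend only on $B$. Define
$$
\rho(\epsilon,\delta,\kappa;\epsilon',\delta',\kappa')=\min\{\delta,\ \epsilon(\delta'+\kappa')\}+\min\{\delta',\ \epsilon'(\delta+\kappa)\}. \tag{6}
$$
Let $\rho_{ij}=\rho(\epsilon_i,\delta_i,\kappa_{\mathcal G};\epsilon'_j,\delta'_j,\kappa_{\mathcal F})$. Let $D\le2B$ be the largest $L^2$ error of any candidate.

**Theorem 1.** *Suppose Assumptions 1–3 hold. For any library, with probability at least $1-\alpha$, we have $|\mathbb P_n\phi^*-\psi|\le C\eta$ and, for all $\tau\ge1$ and all $i,j$,*
$$
|\hat\psi_\tau-\mathbb P_n\phi^*|\le C\Big[\rho_{ij}+\min\Big\{\frac{\epsilon_i\epsilon'_j}{\tau},\delta_i,\delta'_j\Big\}+\tau(\delta_i+\eta)(\delta'_j+\eta)+\eta(D+\eta)\Big].
$$

The default rule gives a simpler bound. A star denotes the minimum over the corresponding list.

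**Corollary 2.** *Suppose Assumptions 1–3 hold, and let $\beta=\epsilon_*\epsilon'_*+\epsilon_*\kappa_{\mathcal F}+\epsilon'_*\kappa_{\mathcal G}$. With probability at least $1-\alpha$,*
$$
|\hat\psi_1-\psi|\le C\big[\min\{\beta,\ \delta_*+\delta'_*\}+\eta\big]. \tag{7}
$$
*Now fix the law, and let the library and $\alpha$ vary with $n$ so that*
$$
\alpha\to0,\qquad \beta=o(n^{-1/2}),\qquad D^2\log(M/\alpha)\to0,\qquad \log(M/\alpha)=o(\sqrt n).
$$
*Then $\sqrt n(\hat\psi_1-\psi)\Rightarrow N(0,\operatorname{Var}\phi^*)$. The sample variance of $\phi$ at the selected pair is consistent for $\operatorname{Var}\phi^*$.*

The familiar $n^{-1/4}$ rule thus survives tuning, provided that the first-stage errors obey it too. The selected bridges are not claimed to be the best ones in $L^2$. The guarantee concerns the effect that they produce.

We next show that (6) is the exact price of selection. Given a library and levels $\theta=(\epsilon,\delta,\kappa;\epsilon',\delta',\kappa')$, let $\mathcal P(\theta)$ consist of the laws that satisfy Assumptions 1–3 and the following conditions:

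- some $i$ has $\epsilon_i\le\epsilon$ and $\delta_i\le\delta$;
- some $j$ has $\epsilon'_j\le\epsilon'$ and $\delta'_j\le\delta'$;
- $\kappa_{\mathcal G}\le\kappa$ and $\kappa_{\mathcal F}\le\kappa'$.

The *minimax risk* of such a class is the supremum, over sample spaces and libraries, of
$$
\inf\Big\{r:\ \text{some estimator has }\sup_{P\in\mathcal P(\theta)}P(|\hat\psi-\psi|>r)\le\tfrac1{10}\Big\}.
$$
The estimator may use the library, $\theta$ and the sample in any way.

**Theorem 3.** *Let $B\ge8$ and $3\le M\le e^n$. Let $0<\delta\le\epsilon\le1$, $\;0<\delta'\le\epsilon'\le1$ and $\kappa,\kappa'\in(0,1]$. The minimax risk of $\mathcal P(\theta)$ is*
$$
\asymp\ \min\{\delta,\ \epsilon(\delta'+\kappa')\}+\min\{\delta',\ \epsilon'(\delta+\kappa)\}+\sqrt{\frac{\log M}{n}}.
$$
*It is attained by DRMS with $\alpha=1/10$ and*
$$
\tau=\min\Big\{\frac{\epsilon+\eta}{\delta+\eta},\ \frac{\epsilon'+\eta}{\delta'+\eta}\Big\}.
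$$
*The lower bound holds already with binary $Y$, scalar proxies and no covariates.*

Theorem 3 separates three costs of tuning.

*Without a learnable first stage, double robustness is lost.* At $\kappa=\kappa'=1$ the risk is of order $\delta+\delta'+\sqrt{\log M/n}$. By (7), this is also the risk when the first-stage errors are unrestricted. If both best candidates have errors $n^{-1/4}$, an oracle achieves $n^{-1/2}$, but no procedure can guarantee better than order $n^{-1/4}$.

*Even with an accurate first stage, a minimum becomes a sum.* As $\kappa,\kappa'\to0$, the oracle bound $\min\{\epsilon\delta',\epsilon'\delta\}$ is replaced by $\min\{\delta,\epsilon\delta'\}+\min\{\delta',\epsilon'\delta\}$. For example, let $\epsilon=1$ and $\delta=\epsilon'=\delta'=n^{-1/4}$. The oracle again achieves $n^{-1/2}$, whereas the minimax risk for bounded $M$ is $n^{-1/4}$. The protection that one well-estimated bridge gives to an oracle does not survive selection from arbitrary lists.

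*The length of the library enters at first order.* The proof shows that $\sqrt{\log M/n}$ is unavoidable even when both true bridges are in the library.

The optimal $\tau$ in Theorem 3 depends on $\theta$. This dependence cannot be removed by any method.

**Theorem 4.** *Let $B\ge8$, $M=3$, $n\ge2$ and $n^{-1/4}\le a\le1$. Put*
$$
\theta_1=(a,a,a^{3/2};\,a,a,a^{3/2}),\qquad \theta_2=(a^{1/2},a^{3/2},a^{3/2};\,a^{1/2},a^{3/2},a^{3/2}).
$$
*Each of $\mathcal P(\theta_1)$ and $\mathcal P(\theta_2)$ has minimax risk $\asymp a^2$. Their union has minimax risk $\asymp a^{3/2}$. The default rule $\hat\psi_1$, with $\alpha=1/10$, attains the optimal order both on the union and on $\mathcal P(\theta_1)$.*

At $a=n^{-1/4}$, each class separately permits root-$n$ estimation, while their union permits only $n^{-3/8}$. All proofs are in Appendix A.

## 6 Comparison with Selection by Held-Out Loss

For a kernel $k$, write $\|e\|_k^2=\mathbb E[e(\xi)k(\xi,\xi')e(\xi')]$, where $\xi,\xi'$ are independent copies of the arguments of $e$. The held-out NMMR loss estimates $\|T(h-h^*)\|_k^2$. Its analogue for the treatment bridge estimates $\|T^*(q-q^*)\|_{k'}^2$. The next result gives these criteria an infinite validation sample.

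**Proposition 5.** *Let $B\ge8$, and let $k,k'$ be bounded, integrally strictly positive definite kernels on $\{0,1\}\times[0,1]$. There is $c>0$ such that, for every $a\in(0,1]$, some law satisfying Assumptions 1–3 and some library with two candidates per bridge have the following properties.*

1. *$\epsilon_*,\epsilon'_*,\kappa_{\mathcal G},\kappa_{\mathcal F}\le2a$.*
2. *The pair minimizing the two kernel risks also minimizes the two projected errors, and its doubly robust bias is at least $ca$ in absolute value.*

On this example, (7) bounds the error of DRMS by $C(a^2+\eta)$. A more accurate estimate of the kernel risk or of the projected error would not close the gap.

## 7 Conclusion

Our results have several limitations. They assume bounded bridges and finite lists. The first-stage condition (4) involves all differences of candidates, including poor ones. Asymptotic normality requires every candidate to be consistent. The lower bounds are worst-case statements, and smoothness of the proxy distribution or special structure in the lists may permit faster rates. We have not evaluated DRMS numerically.

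The upper bounds use only boundedness, the bridge equation for $h^*$, and (1)–(2). They therefore apply to other linear functionals of conditional moment models with these properties, including functionals of a nonparametric instrumental regression.

Within these limits, the cost of choosing among bridge learners is known up to constants. Rate double robustness can be retained by selecting the two bridges jointly, with the help of ordinary regressions of the candidates on the opposite proxy. Theorem 3 states how accurate those regressions must be.

## A Proofs

### A.1 Upper bounds

**Lemma 6.** *For every sample and any two pairs, $|\hat\psi_{ij}-\hat\psi_{kl}|\le S_{ij}+S_{kl}$. Consequently $|\hat\psi_\tau-\hat\psi_{ij}|\le2S_{ij}$ for all $i,j$.*

*Proof.* Let $(u,v)$ attain $S_{ij}$ and let $(\tilde u,\tilde v)$ attain $S_{kl}$. Exchanging the two pairs if necessary, assume $u\tilde v\le\tilde uv$. Then
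$$
2u\tilde v\le2\sqrt{uv\,\tilde u\tilde v}\le uv+\tilde u\tilde v.
$$
Since $\hat d'_l\le\tilde v/\tau$ and $\hat d_i\le u/\tau$,
$$
|\hat\psi_{ij}-\hat\psi_{il}|\le\operatorname{row}_{ij}(u)+\frac{u\tilde v}{\tau},\qquad
|\hat\psi_{kl}-\hat\psi_{il}|\le\operatorname{col}_{kl}(\tilde v)+\frac{u\tilde v}{\tau}.
$$
Adding these proves the first claim. The second follows because the selected pair has the smallest score. ∎

**Lemma 7.** *Put $\nu=\eta(D+\eta)$. With probability at least $1-\alpha$, the following hold for all indices, with a constant $C_1$ depending only on $B$.*

*(a) $|\mathbb P_n\phi^*-\psi|\le C\eta$, and $\mathbb P_n\{\phi(h_i,q_j)-\phi^*\}^2\le C(D+\eta)^2$.*

*(b) $\big|\hat\psi_{ij}-\mathbb P_n\phi^*+\mathbb E[(h_i-h^*)(q_j-q^*)]\big|\le C\nu$.*

*(c) $\hat d_i\le C_1(\delta_i+\eta)$ and $\hat d'_j\le C_1(\delta'_j+\eta)$.*

*(d) $\|T(h_i-h_k)\|\le C_1(\delta_i+\hat d_k+\kappa_{\mathcal G}+\eta)$ and $\|T^*(q_j-q_l)\|\le C_1(\delta'_j+\hat d'_l+\kappa_{\mathcal F}+\eta)$.*

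*Proof.* Consider the functions
$$
\phi^*,\quad \phi(h_i,q_j)-\phi^*,\quad \{\phi(h_i,q_j)-\phi^*\}^2,\quad g(Y-h_i),\quad m(f)-q_jf,\quad g^2,\quad f^2 .
$$
There are at most $5M^2$ of them, and each is bounded by $C$. By Bernstein's inequality and a union bound, with probability at least $1-\alpha$ every such function $F$ satisfies
$$
|\mathbb P_nF-\mathbb EF|\le C\eta(\|F\|+\eta). \tag{8}
$$
We work on this event.

We have
$$
\phi(h_i,q_j)-\phi^*=m(h_i-h^*)+(q_j-q^*)(Y-h_i)-q^*(h_i-h^*),
$$
whose norm is at most $CD$ by (1). Together with (2) and (8), this gives (a) and (b). For $\eta>1$, the first part of (a) follows from boundedness.

Applying (8) to $g^2$, and using $\|g^2\|\le2B\|g\|$, gives $\|g\|_n+\eta\asymp\|g\|+\eta$. Also $\|g(Y-h_i)\|\le2B\|g\|$ and $\mathbb E[g(Y-h_i)]=\langle g,T(h^*-h_i)\rangle$. Define the seminorm
$$
|e|_{\mathcal G}=\max_{g\in\mathcal G}\frac{|\langle g,e\rangle|}{\|g\|+\eta}\le\|e\|.
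$$
Then (8) yields
$$
\hat d_i+\eta\asymp|T(h_i-h^*)|_{\mathcal G}+\eta, \tag{9}
$$
which proves the first half of (c).

Let $e=T(h_i-h_k)$, and suppose that $\|e\|\ge8(\kappa_{\mathcal G}+\eta)$. By (4), some $g\in\mathcal G$ and $|c|\le1$ satisfy $\|e-cg\|\le\frac78\|e\|$. Thus $\|g\|\ge\|e\|/8\ge\eta$. The projection of $e$ onto the line spanned by $g$ has norm at least $\frac{\sqrt{15}}8\|e\|\ge\frac25\|e\|$, so $|e|_{\mathcal G}\ge\|e\|/5$. In every case, therefore,
$$
\|e\|\le5|e|_{\mathcal G}+8(\kappa_{\mathcal G}+\eta).
$$
The triangle inequality for $|\cdot|_{\mathcal G}$ and (9) now give the first half of (d).

The treatment side is identical, because (1) gives $\|m(f)-q_jf\|\le C\|f\|$ and $\mathbb E[m(f)-q_jf]=\langle f,T^*(q^*-q_j)\rangle$. ∎

**Proof of Theorem 1.** Work on the event of Lemma 7 and fix $i,j,\tau$. By (b),
$$
|\hat\psi_{ij}-\hat\psi_{il}|\le|\mathbb E[(h_i-h^*)(q_j-q_l)]|+C\nu .
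$$
Conditioning on $(A,X,Z)$ bounds the expectation by $2B\delta_i$. Conditioning on $(A,W,X)$ and using (d) bounds it by $C_1\epsilon_i(\delta'_j+\hat d'_l+\kappa_{\mathcal F}+\eta)$. Since $\epsilon_i\eta\le\nu$, we obtain
$$
\operatorname{row}_{ij}(u)\le C(\delta_i+\nu)\ \ \text{for all }u\ge0,\qquad
\operatorname{row}_{ij}(u)\le C\{\epsilon_i(\delta'_j+\kappa_{\mathcal F})+\nu\}\ \ \text{for }u\ge C_1\epsilon_i .
$$
The symmetric bounds hold for $\operatorname{col}_{ij}$.

For $\iota,\iota'\in\{0,1\}$, take
$$
u=C_1\{\iota\epsilon_i+\tau(\delta_i+\eta)\},\qquad v=C_1\{\iota'\epsilon'_j+\tau(\delta'_j+\eta)\}.
$$
These are feasible in (5) by (c). Put
$$
p_0=\delta_i,\quad p_1=\epsilon_i(\delta'_j+\kappa_{\mathcal F}),\qquad p'_0=\delta'_j,\quad p'_1=\epsilon'_j(\delta_i+\kappa_{\mathcal G}).
$$
Expanding $uv/\tau$ gives
$$
S_{ij}\le C\Big[p_\iota+p'_{\iota'}+\iota\iota'\frac{\epsilon_i\epsilon'_j}{\tau}+\tau(\delta_i+\eta)(\delta'_j+\eta)+\nu\Big].
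$$

Note that $\min_\iota p_\iota+\min_{\iota'}p'_{\iota'}=\rho_{ij}$. Choosing both minimizers bounds the first three terms by $\rho_{ij}+\epsilon_i\epsilon'_j/\tau$. Choosing $\iota=0$ and the minimizing $\iota'$ bounds them by $\rho_{ij}+\delta_i$. The symmetric choice bounds them by $\rho_{ij}+\delta'_j$. So $S_{ij}$ obeys the bound claimed in the theorem.

Finally, (b) gives
$$
|\hat\psi_{ij}-\mathbb P_n\phi^*|\le\min\{2B\delta_i,\ \epsilon_i\delta'_j\}+C\nu\le C(\rho_{ij}+\nu).
$$
Lemma 6 completes the proof. ∎

**Proof of Corollary 2.** Set $\tau=1$ in Theorem 1. Choose the candidates with the smallest $L^2$ errors, and use $\delta_i\le\epsilon_i\le D$ and $\delta'_j\le\epsilon'_j\le D$. This gives
$$
|\hat\psi_1-\mathbb P_n\phi^*|\le C(\beta+\nu). \tag{10}
$$
Choosing instead the smallest projected errors gives the bound $C(\delta_*+\delta'_*+\nu)$. For $\eta\le1$ these imply (7), and for $\eta>1$ it follows from boundedness.

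Under the asymptotic conditions, the right side of (10) is $o(n^{-1/2})$. The central limit theorem for $\mathbb P_n\phi^*$ gives the limit law. Lemma 7(a) and the law of large numbers give consistency of the sample variance. ∎

**Proof of the upper bound in Theorem 3.** Here $\eta\asymp\sqrt{\log M/n}$ and $\eta\le2$. The bound of Theorem 1 is increasing in all six errors, so we may insert the levels $\theta$. Write $\rho=\rho(\theta)$. For the stated $\tau$,
$$
\tau(\delta+\eta)(\delta'+\eta)=\min\{(\epsilon+\eta)(\delta'+\eta),\ (\epsilon'+\eta)(\delta+\eta)\}\le\min\{\epsilon\delta',\delta\}+C\eta\le\rho+C\eta .
$$
Also $\epsilon\epsilon'/\tau\le\max\{\epsilon'\delta,\epsilon\delta'\}+\eta$. Hence
$$
\min\{\epsilon\epsilon'/\tau,\delta,\delta'\}\le\min\{\epsilon'\delta,\delta'\}+\min\{\epsilon\delta',\delta\}+\eta\le\rho+\eta .\qquad∎
$$

### A.2 A family of proximal models

Let $U,W,Z\in[0,1]$ and $Y\in\{-1,1\}$, with no covariates, and write $s=2A-1$. Let $\mu$ be the uniform law on the range of $(A,W,Y,Z)$. A function on $[0,1]$ is *centered* if its integral is zero. Let $r_1,r_2,\dots$ be the Rademacher functions, and abbreviate $w_k=r_k(w)$ and $z_k=r_k(z)$.

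Call $(K,b,\gamma)$ *admissible* if, for some index set $I$ with $|I|\le3$,
$$
K(w,z)=\sum_{k,l\in I}K_{kl}w_kz_l,\qquad b(w)=\sum_{k\in I}b_kw_k,\qquad \gamma(z)=\sum_{l\in I}\gamma_lz_l,
$$
where $\sum|K_{kl}|\le1/32$ and $|b_k|,|\gamma_l|\le1$. We identify kernels with integral operators, so $K\gamma$ is a function of $w$ and $K^\top b$ is a function of $z$. In this subsection and the next, $\langle\cdot,\cdot\rangle$ is the Lebesgue inner product.

**Lemma 8.** *Let $B\ge8$, let $(K,b,\gamma)$ be admissible, and put $t=\langle b,K\gamma\rangle$.*

*(a) There is a law satisfying Assumptions 1 and 3 with*
$$
h^*=b+st,\qquad q^*=2(s+\gamma),\qquad \psi=2t,
$$
*whose observed density with respect to $\mu$ is*
$$
1+K(w,z)-s(K\gamma)(w)+y(K^\top b)(z). \tag{11}
$$

*(b) This density is a uniform limit of observed densities of laws that satisfy Assumptions 1–3 and have the same $h^*$, $q^*$ and $\psi$.*

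*Proof.* (a) Put
$$
\Gamma(u,z)=\tfrac18\sum_{l\in I}r_l(u)z_l,\qquad \Phi(u,w)=8\sum_{k,l\in I}K_{kl}\,r_l(u)w_k .
$$
Both kernels are centered in each argument, and $K=\Phi^\top\Gamma$. Moreover,
$$
|\Gamma|+|\Gamma\gamma|\le\tfrac34,\qquad |\Phi|+|\Phi b|+|t|\le\tfrac{17}{32}.
$$

Let $A$ be a fair coin. Given $A$, let $(U,Z)$ have density $1+\Gamma(u,z)-s(\Gamma\gamma)(u)$. Then $U$ is marginally uniform. Given $(U,A,Z)$, let $W$ have density $1+\Phi(U,w)$. Given $(U,W)$, draw $Y^0,Y^1\in\{-1,1\}$ independently of $(A,Z)$, with $Y^a$ having mean
$$
\frac{(\Phi b)(U)+(2a-1)t}{1+\Phi(U,W)}.
$$
Set $Y=Y^A$. Assumption 1 holds by construction.

We have $\mathbb E[Y^a\mid U]=(\Phi b)(U)+(2a-1)t$, so $\psi=2t$. Also
$$
\mathbb E[Y\mid U,A,Z]=(\Phi b)(U)+st=\mathbb E[h^*\mid U,A,Z],
$$
so $h^*$ is an outcome bridge. For the treatment bridge,
$$
\tfrac12\int q^*(a,z)\{1+\Gamma(u,z)-s(\Gamma\gamma)(u)\}\,dz=s .
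$$
This gives $\mathbb E[q^*f]=\mathbb E\,m(f)$ for all $f$, which is equivalent to the equation for $q^*$. Both bridges are bounded by $8$.

The observed density is
$$
\int\{1+\Gamma(u,z)-s(\Gamma\gamma)(u)\}\{1+\Phi(u,w)+y(\Phi b)(u)+yst\}\,du .
$$
This equals (11) plus $ys\,(t-\langle b,K\gamma\rangle)$, and the last term vanishes.

(b) Let $\chi_1,\chi_2,\dots$ be the nonconstant Walsh functions. They form an orthonormal basis of the centered functions and include every $r_k$. Put $\Xi=\sum_k2^{-k}\chi_k\otimes\chi_k$. Repeat the construction with
$$
\Gamma_\zeta=\Gamma+\zeta\Xi,\qquad \Phi_\zeta=\Phi+\zeta\Xi,
$$
keeping $b,\gamma,t$ fixed. For small $\zeta>0$ the construction remains valid and gives the same bridges and effect. The observed densities converge uniformly to (11) as $\zeta\to0$.

In the Walsh basis, each perturbed operator consists of a finite block and a diagonal part with positive entries. The determinant of the block is a nonzero polynomial in $\zeta$. So, for all small $\zeta>0$, the operators $\Gamma_\zeta$, $\Phi_\zeta$, $K_\zeta=\Phi_\zeta^\top\Gamma_\zeta$ and their transposes are injective on centered functions.

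Fix $a$. Up to additive constants, $\mathbb E[e(U)\mid A=a,Z]$ equals $\Gamma_\zeta^\top e$, and $\mathbb E[e(W)\mid A=a,Z]$ equals $K_\zeta^\top e$. If either conditional expectation vanishes, injectivity forces $e$ to be constant, and hence zero. Finally,
$$
\mathbb E[e(Z)\mid A=a,W]=\int e+\frac{K_\zeta e}{1-sK_\zeta\gamma}.
$$
If this vanishes, averaging given $A=a$ gives $\int e=0$. Then $K_\zeta e=0$, so $e=0$. This verifies Assumption 2. ∎

Under (11), $(A,Z)$ is uniform and $W$ is marginally uniform. For centered $e$ and a constant $c$,
$$
T(e+sc)=K^\top e+s\{c-\langle e,K\gamma\rangle\},\qquad T^*e=\frac{Ke}{1-sK\gamma}. \tag{12}
$$
Here $e$ is a function of $w$ in the first formula and of $z$ in the second. Since $|K\gamma|\le1/32$,
$$
\|T^*e-Ke\|\le\tfrac1{32}\|T^*e\|. \tag{13}
$$

For centered $\tilde b,\tilde\gamma$, define the candidates
$$
h[\tilde b]=\tilde b+s\langle\tilde b,K\gamma\rangle,\qquad q[\tilde\gamma]=2(s+\tilde\gamma).
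$$
Then $Th[\tilde b]=K^\top\tilde b$, and (12)–(13) give the symmetric bounds
$$
\begin{aligned}
\|h[\tilde b]-h^*\|&\le2\|\tilde b-b\|, & \|T(h[\tilde b]-h^*)\|&\le3\|K^\top(\tilde b-b)\|,\\
\|q[\tilde\gamma]-q^*\|&\le2\|\tilde\gamma-\gamma\|, & \|T^*(q[\tilde\gamma]-q^*)\|&\le3\|K(\tilde\gamma-\gamma)\|.
\end{aligned}\tag{14}
$$

For a fixed library, all six errors are continuous along the approximation in Lemma 8(b). Suppose a law (11) meets the error constraints of $\mathcal P(\theta)$ strictly. Then any guarantee $P(|\hat\psi-\psi|>r)\le1/10$ that is valid on $\mathcal P(\theta)$ also holds for that law. We may therefore treat such laws as members of the class.

**Lemma 9.** *For $N\ge3$, let $P_{0,N}$ and $P_{1,N}$ be laws of the form (11), with effects $\psi_0\ne\psi_1$ that do not depend on $N$. Suppose their densities have the same weak limit in $L^2(\mu)$ as $N\to\infty$. If $r<|\psi_1-\psi_0|/2$, no estimator satisfies $P(|\hat\psi-\psi|>r)\le1/10$ for all these laws.*

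*Proof.* The $n$-fold product densities are bounded by $2^n$. Their integrals against any product of $L^2(\mu)$ functions have the same limit under both sequences. Such products span a dense subspace of $L^2(\mu^n)$. Hence $P_{0,N}^n(E)-P_{1,N}^n(E)\to0$ for every event $E$. For $E=\{|\hat\psi-\psi_0|\le r\}$, the proposed guarantee would make this difference at least $8/10$. ∎

### A.3 Lower bounds

Let $c_0=1/160$ and $N\ge3$. The table lists three pairs of admissible triples. The parameters $x,v,\lambda$ lie in $(0,1]$, with $\lambda\le v$ in pair II, and
$$
K_0=xv\,w_1z_1+x(w_2z_1+w_1z_2).
$$
The last three columns follow from orthonormality.

| | $K/c_0$ | $b$ | $\gamma$ | $K^\top b/c_0$ | $K\gamma/c_0$ | $t/c_0$ |
|---|---|---|---|---|---|---|
| I₀ | $\lambda w_Nz_1$ | $xw_N$ | $0$ | $\lambda xz_1$ | $0$ | $0$ |
| I₁ | $\lambda w_Nz_1$ | $xw_N$ | $z_1$ | $\lambda xz_1$ | $\lambda w_N$ | $\lambda x$ |
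| II₀ | $\lambda w_1z_1$ | $xw_1$ | $0$ | $\lambda xz_1$ | $0$ | $0$ |
| II₁ | $\lambda w_1z_1+\frac\lambda v(w_1-w_N)z_N$ | $x(w_1+w_N)$ | $z_1-vz_N$ | $\lambda xz_1$ | $\lambda w_N$ | $\lambda x$ |
| III₀ | $K_0$ | $vw_2$ | $vz_2$ | $xvz_1$ | $xvw_1$ | $0$ |
| III₁ | $K_0+w_Nz_2+w_2z_N$ | $w_1-xw_N$ | $z_1-xz_N$ | $xvz_1$ | $xvw_1$ | $xv$ |

Every term of (11) that involves the index $N$ tends weakly to zero. The remaining terms agree within each pair. Lemma 9 therefore applies to all three pairs.

**Proof of the lower bound in Theorem 3.** It suffices to bound the risk below by a constant multiple of each of
$$
\min\{\delta,\epsilon\kappa'\},\quad \min\{\delta,\epsilon\delta'\},\quad \min\{\delta',\epsilon'\kappa\},\quad \min\{\delta',\epsilon'\delta\},\quad \sqrt{\log M/n}.
$$
A different library may be used for each term.

*First term.* Use pair I with $\lambda=\kappa'$ and $x=\frac14\min\{\epsilon,\delta/\kappa'\}$. The library has the outcome candidate $0$, the treatment candidates $q[0]$ and $q[z_1]$, and $\mathcal G=\mathcal F=\{0\}$.

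Under each law, one treatment candidate is exact. By (14), the outcome candidate has $L^2$ error at most $2x<\epsilon$ and projected error at most $3c_0\lambda x<\delta$. Also $\kappa_{\mathcal G}=0$ and $\kappa_{\mathcal F}\le3c_0\lambda<\kappa'$. The effects differ by $2c_0\lambda x=\frac{c_0}2\min\{\epsilon\kappa',\delta\}$, and Lemma 9 gives the bound.

*Second term.* Use pair II with $\lambda=\delta'/4$, $v=\epsilon'/4$ and $x=\frac14\min\{\epsilon,\delta/\delta'\}$. Keep the same candidates and $\mathcal G$, and take $\mathcal F=\{2c_0\lambda w_1\}$.

Under both laws $Kz_1=c_0\lambda w_1$. Hence $\kappa_{\mathcal F}=0$ by (13), and $\kappa_{\mathcal G}=0$ trivially. The outcome candidate has errors at most $2\sqrt2x<\epsilon$ and $3c_0\lambda x<\delta$. Under II₀, $q[0]$ is exact. Under II₁, $q[z_1]$ has errors at most $2v<\epsilon'$ and $3\sqrt2c_0\lambda<\delta'$. The effects differ by $\frac{c_0}8\min\{\epsilon\delta',\delta\}$.

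*Third and fourth terms.* In pairs I and II, transpose $K$, exchange $b$ with $\gamma$, and exchange primed and unprimed levels. Now $K\gamma=c_0\lambda xw_1$ under both laws of a pair. The outcome candidates $h[0]=0$ and $h[w_1]=w_1+sc_0\lambda x$ therefore depend neither on the law nor on $N$.

Use these with the single treatment candidate $q[0]$ and $\mathcal F=\{0\}$. Take $\mathcal G=\{0\}$ for pair I and $\mathcal G=\{c_0\lambda z_1\}$ for pair II. Transposition preserves $t$ and the equality of weak limits, and the bounds (14) are symmetric. The preceding calculations apply unchanged.

*Fifth term.* Put $L=\lfloor(M-1)/2\rfloor\ge M/4$ and $\sigma=c_0\sqrt{\log M/n}\le c_0$. For $1\le l\le2L$, let $P_l$ correspond to
$$
K=\sigma w_lz_l,\qquad b=w_l,\qquad \gamma=(-1)^lz_l .
$$
Its effect is $2\sigma(-1)^l$. Let the library contain the true bridges of all these laws, together with
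$$
\mathcal G=\{s,z_1,\dots,z_{2L}\},\qquad \mathcal F=\{w_1,\dots,w_{2L}\}.
$$

Under $P_l$, formula (12) shows that each $T(h_i-h_k)$ is a combination of the orthonormal functions $s$ and $z_l$, with coefficients at most $2\sigma$ in absolute value. Keeping the larger component leaves relative error at most $1/\sqrt2<3/4$. Thus $\kappa_{\mathcal G}=0$. Each $K(q_j-q_k)$ is a multiple of $w_l$ with coefficient at most $2\sigma$ in absolute value, so $\kappa_{\mathcal F}=0$ by (13).

The densities are $p_l=1+\sigma\{w_lz_l-(-1)^lsw_l+yz_l\}$, so
$$
\int p_kp_l\,d\mu=1+3\sigma^2\mathbf 1\{k=l\}.
$$
Consider the uniform mixture of $P_l^n$ over the even indices, and the one over the odd indices. Each has chi-square divergence from $\mu^n$ equal to
$$
\frac{(1+3\sigma^2)^n-1}{L}\le\frac{M^{3c_0^2}-1}{L}\le\frac{3c_0^2M}{L}\le12c_0^2 .
$$
The two mixtures are therefore within $4c_0$ in total variation. A guarantee with $r<2\sigma$ would make the probabilities of $\{\hat\psi>0\}$ under them differ by at least $8/10$. This is impossible, so the risk is at least $2\sigma$. ∎

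**Proof of Theorem 4.** The two separate risks follow from Theorem 3, since $n^{-1/2}\le a^2$. By (7), the error of $\hat\psi_1$ is at most $Ca^2$ on $\mathcal P(\theta_1)$ and at most $Ca^{3/2}$ on $\mathcal P(\theta_2)$, with probability at least $9/10$.

For the lower bound on the union, use pair III with $x=a/4$ and $v=\sqrt a/4$. The candidates are $h[0],h[w_1]$ and $q[0],q[z_1]$. They are the same under both laws because $K\gamma$ is. Take
$$
\mathcal G=\{c_0K_0^\top w_1\},\qquad \mathcal F=\{2c_0K_0z_1\}.
$$
Under both laws $K^\top w_1=c_0K_0^\top w_1$ and $Kz_1=c_0K_0z_1$. So both first-stage errors vanish, by (12) and (13).

Under III₀, the candidates $h[0]$ and $q[0]$ have $L^2$ errors at most $2v<a^{1/2}$ and projected errors at most $3c_0xv<a^{3/2}$. This law meets the constraints $\theta_2$ strictly.

Under III₁, the candidates $h[w_1]$ and $q[z_1]$ have $L^2$ errors at most $2x<a$ and projected errors at most $3c_0x<a$. These laws meet the constraints $\theta_1$ strictly.

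The effects differ by $2c_0xv=c_0a^{3/2}/8$. Lemma 9 completes the proof. ∎

**Proof of Proposition 5.** Compute kernel norms under the uniform law on $\{0,1\}\times[0,1]$. Choose $\omega\in(0,1/2]$ so that
$$
\omega\|z_1\|_k<\|z_2\|_k,\qquad \omega\|w_1\|_{k'}<\|w_2\|_{k'}.
$$
This is possible by strict positive definiteness. Apply Lemma 8 with
$$
K=c_0(w_2z_2+\omega a\,w_1z_1),\qquad b=\gamma=0.
$$
Then $h^*=0$, $q^*=2s$ and $\psi=0$. Both $(A,W)$ and $(A,Z)$ are uniform. Take
$$
h_1=aw_2,\quad h_2=w_1,\qquad q_1=2(s+az_2),\quad q_2=2(s+z_1),
$$
with $\mathcal G=\{z_1,z_2\}$ and $\mathcal F=\{w_1,w_2\}$.

We have $\epsilon_1=a$ and $\epsilon'_1=2a$. By (12),
$$
Th_1=c_0az_2,\quad Th_2=c_0\omega az_1,\qquad T^*(q_1-q^*)=2c_0aw_2,\quad T^*(q_2-q^*)=2c_0\omega aw_1 .
$$
Each projected difference of candidates has two orthogonal components, both multiples of test functions with coefficients less than one in absolute value. Hence both first-stage errors vanish.

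The kernel risks and the projected errors all strictly prefer $h_2$ and $q_2$. By (2), this pair has bias $-2c_0\omega a$.

Finally, pass to a sufficiently close law from Lemma 8(b). Since $W$ and $Z$ remain marginally uniform, $\epsilon_1$ and $\epsilon'_1$ are unchanged. The strict preferences persist, the first-stage errors are at most $2a$, and the absolute bias is at least $c_0\omega a$. ∎
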